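# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE COX MODEL WITH MISSING TIME-DEPENDENT COVARIATE

Claude

*Autonomous unpublished manuscript*

When a longitudinal covariate is unobserved at the event time, the Cox model can be fitted by maximizing a joint likelihood. Dupuy, Grama and Mesbah (2006) stated that the resulting estimator is strongly consistent and asymptotically Gaussian. We show by example that their statement needs correction: its hypotheses do not ensure identifiability or nonsingular information, and its covariance ignores the information lost with the missing value. We then give an elementary proof of the corrected theorem, with the same modes of convergence. Tightness comes directly from the self-consistency equation, so the proof needs no Donsker classes, Fréchet derivatives or infinite-dimensional Z-estimation theorem.

**1. Introduction.** In the model of Cox [4], a subject with covariate path $Z$ fails at rate

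$$\lambda_0(t)\exp[\beta_0Z(t)].\tag{1.1}$$

For fully observed paths, the large-sample theory is due to Andersen and Gill [1]. If $Z$ is recorded only at scheduled visits, its value at the event time is missing. Dupuy and Mesbah [6] proposed to integrate this value out of a joint likelihood. Dupuy, Grama and Mesbah [5] studied the nonparametric maximum likelihood (NPML) estimator, and their main result is a Gaussian limit for it.

Their proof follows Murphy [12, 13], as do the treatments of related models by Kosorok, Lee and Fine [10], Zeng and Cai [17] and Zeng and Lin [18]. In this approach one shows that the scores, indexed by both parameter and direction, form a Donsker class. One also shows that the expected score has an invertible Fréchet derivative, and then applies Theorem 3.3.1 of van der Vaart and Wellner [15]. Hirose [9] works instead with the profile likelihood, through an implicit function theorem and a contraction hypothesis.

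Our route is shorter. The self-consistency equation shows that, over short time intervals, the error of the estimated cumulative hazard oscillates little compared with the total error (Lemma 3). The error is therefore governed by finitely many coordinates. For these, the ordinary mean value theorem, law of large numbers and central limit theorem suffice. The only uniform limit theorems we use are the two classical ones for an empirical distribution function on the line.

Several ingredients are borrowed. The likelihood comparison, the indexing by functions of bounded variation and the Fredholm argument are Murphy's. The semicontinuity argument is Wald's [16], and the formula for observed information is that of Louis [11]. Discretizing an integrator is a Helly–Bray device used by Gill [7]. Compactness arguments for self-consistency equations appear, for doubly censored data, in Chang [3] and Gu and Zhang [8]. Our contribution is Lemma 3 and its use in place of the Z-estimation machinery.

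**Theorems 1 and 2 of [5] are false as printed** (Proposition 2), so we prove corrected versions. We replace the complete-data information in the covariance by the observed-data information, and we add three hypotheses. Identifiability is necessary for consistency. Nonsingularity is necessary for the information operator to be invertible. The third is a domination condition, which replaces the tacit use of bounded scores in [5].

Section 2 describes the model and Section 3 the estimator. Section 4 contains the limit theorems and the counterexamples. The two propositions are proved in the Appendix.

**2. The statistical model and the joint likelihood.** The covariate is recorded at fixed times $0=t_0<t_1<\cdots$, finitely many of which precede the end $\tau$ of the study. Put $Z_j=Z(t_j)$ and $a_t=\max\{j:t_j<t\}$. For a failure time $T$ and a censoring time $C$, let $X=\min(T,C)$ and $\Delta=\mathbb 1_{\{T\le C\}}$. We observe $n$ independent copies of

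$$\mathbf Y=(X,\Delta,Z_0,\dots,Z_{a_X}).$$

Let $f(\cdot\,;\alpha)$ be the density of $(Z_0,\dots,Z_{a_t},Z(t))$. For $\theta=(\alpha,\beta,\Lambda)$ and $\lambda=\Lambda'$, the likelihood of [5] is $L(\theta)=\int l\,dz$, where

$$l=\lambda(x)^\delta\exp\Big[\delta\beta z-\int R\,d\Lambda\Big]f(z_0,\dots,z_{a_x},z;\alpha),\qquad R(u)=e^{\beta z(u)}\mathbb 1_{\{u\le x\}}.\tag{2.1}$$

Here $z=z(x)$ is the missing value, and time ranges over $[0,\tau]$. For $L$ to be computable from the data, the path $z(u)$, $u\le x$, must be a known measurable function of $(\mathbf y,z)$, and we take it to be one. The basic example is the step path $Z(u)=Z_j$ for $t_{j-1}<u\le t_j$.

Write $\|g\|_v$ for $|g(0)|$ plus the total variation of $g$. The conditions of [5] are as follows.

- C1. Follow-up stops at $\tau<\infty$, and $P(X\ge\tau)>0$.
- C2. The conditional hazard of $T$ is (1.1).
- C3. The paths satisfy $\|Z\|_v\le c$ for a constant $c$.
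- C4. The density $f$ is bounded, is twice continuously differentiable in $\alpha$, and determines $\alpha$.
- C5. The parameter space $\Theta$ consists of $(\alpha,\beta)$ in a compact set $A\times B\subset\mathbb R^d\times\mathbb R$, and finite, absolutely continuous, nondecreasing $\Lambda$ with $\Lambda(0)=0$. The true $(\alpha_0,\beta_0)$ is interior.
- C6. At the true value $\theta_0\in\Theta$, the function $W(u)=E[R(u)]$ is bounded away from zero, $E\int Z^2R\,d\Lambda_0>0$, and $-E[\partial_\alpha^2\ln f]$ is positive definite.
- C7. Censoring is independent of $T$ given $Z$, and its law involves neither $\theta$ nor the missing value.

Conditions C2 and C7 enter only through the fact that (2.1) is the likelihood. That is, under every $\theta\in\Theta$ the pair $(\mathbf Y,Z(X))$ has law $l\,dz\,\nu(d\mathbf y)$, where the measure $\nu$ absorbs the censoring factor and is free of $\theta$. Let $P_\theta$ be the law of $\mathbf Y$, let $P=P_{\theta_0}$, and let $\mathbb P_n$ be the empirical measure.

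Let $\mathcal H$ be the Banach space of triples $h=(h_1,h_2,h_3)$, with $h_1\in\mathbb R^d$, $h_2\in\mathbb R$ and $h_3$ a function on $[0,\tau]$, normed by $\|h\|_{\mathcal H}=|h_1|+|h_2|+\|h_3\|_v$. Let $\mathcal H_p$ be its ball of radius $p$. The *submodel through $\theta$ in direction $h$* is

$$r\mapsto\big(\alpha+rh_1,\ \beta+rh_2,\ (1+rh_3)\,d\Lambda\big).$$

Let $s_\theta h$ be the derivative of $\ln L$ along it at $r=0$. Our additional hypotheses are these.

- A1. If $\theta\in\Theta$ and $P_\theta=P$, then $\theta=\theta_0$.
- A2. The set $\{f>0\}$ is the same for all $\alpha$ in a ball $U$ around $\alpha_0$. With $\dot\ell=\partial_\alpha\ln f$ and $\ddot\ell=\partial^2_\alpha\ln f$, some function $F$ with $PF<\infty$ satisfies
$$\int\sup_{\alpha\in U}\{(1+|\dot\ell|^2+|\ddot\ell|)f\}\,dz\le F(\mathbf y)\inf_{\alpha\in U}\int f\,dz.$$
- A3. If $s_{\theta_0}h=0$ a.s., then $h_1=0$ and $h_2=0$.

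The inequality in A2 holds with constant $F$ when $\dot\ell$ and $\ddot\ell$ are bounded.

We identify a finite signed measure $D$ on $(0,\tau]$ with its distribution function. For $\eta=(a,b,D)$ and $g,h\in\mathcal H$, put

$$\|\eta\|=|a|+|b|+\|D\|_\infty,\qquad \eta(h)=a^Th_1+bh_2+\int h_3\,dD,$$

$$\langle g,h\rangle=g_1^Th_1+g_2h_2+\int g_3h_3\,d\Lambda_0 .$$

We repeatedly use the inequality

$$\Big|\int_{(s,t]}\phi\,dD\Big|\le2\|\phi\|_v\sup_{s\le u\le t}|D(u)-D(s)|.\tag{2.2}$$

It holds for indicators of intervals, with $1$ in place of $\|\phi\|_v$. It follows in general because $\phi-\phi(0)$ is a difference of two monotone functions, each a mixture of such indicators.

The letter $K$ denotes finite positive constants. Probabilities are outer probabilities where necessary.

**3. Nonparametric maximum likelihood estimation.** For any finite measure $\Lambda$, define

$$m_\theta(\mathbf y)=\ln\int\exp\Big[\delta\beta z-\int R\,d\Lambda\Big]f\,dz.\tag{3.1}$$

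Let $E_\theta[\,\cdot\mid\mathbf y]$ denote averaging over $z$ with density proportional to the integrand. At $\theta_0$ this is the true conditional expectation.

An NPML estimator $\hat\theta_n$ is any maximizer of

$$\mathbb P_n[\Delta\ln\Lambda\{X\}+m_\theta]\tag{3.2}$$

over $(\alpha,\beta)\in A\times B$ and measures $\Lambda$ carried by the observed failure times. These times are a.s. distinct. Put

$$H_n(t)=\mathbb P_n[\Delta\mathbb 1_{\{X\le t\}}],\qquad H(t)=P[\Delta\mathbb 1_{\{X\le t\}}],\qquad W_n(u;\theta)=\mathbb P_nE_\theta[R(u)\mid\mathbf Y].$$

PROPOSITION 1. *Assume* C1–C7. *Almost surely a maximizer exists. With $q_n=1/W_n(\cdot\,;\hat\theta_n)$ and $q_0=1/W$,*

$$d\hat\Lambda_n=q_n\,dH_n,\qquad d\Lambda_0=q_0\,dH.\tag{3.3}$$

*Almost surely, for all large $n$, we have $q_n\ge1/K$ and $\|q_n\|_v\le K$. The same bounds hold for $q_0$.*

**4. Large sample properties.**

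4.1. *Consistency.*

THEOREM 1. *Under* C1–C7 *and* A1, $\|\hat\theta_n-\theta_0\|\to0$ *a.s.*

PROOF. The function $m_\theta$ is bounded above and is continuous in $\theta$, with values in $[-\infty,\infty)$. By (2.2), replacing $\Lambda$ by $\Lambda'$ changes it by at most $K\|\Lambda-\Lambda'\|_\infty$. Also $Pm_{\theta_0}>-\infty$. Indeed, $m_{\theta_0}$ is within a constant of the log-density of $(Z_0,\dots,Z_j)$ at $j=a_X$, and these finitely many densities are bounded and have bounded support.

The space $\Theta$ is separable. Fix an outcome for which Proposition 1 holds, $\|H_n-H\|_\infty\to0$, and the strong law holds for $m_{\theta_0}$ and for $\sup_{\theta\in O}m_\theta$, for every $O$ in a countable base of $\Theta$. Such outcomes have probability one. Shrinking $O$ and using monotone convergence, we get

$$\limsup\mathbb P_nm_{\theta_n}\le Pm_{\theta^*}\quad\text{whenever }\theta_n\to\theta^*\text{ in }\Theta,\tag{4.1}$$

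and likewise along subsequences.

By Helly's theorem, a sequence bounded in $\|\cdot\|_v$ has a pointwise convergent subsequence. So every subsequence has a further one along which $(\hat\alpha_n,\hat\beta_n)\to(\alpha^*,\beta^*)$ and $q_n\to q$ pointwise. Along it, (2.2) and dominated convergence give

$$\hat\Lambda_n\to\Lambda^*:=\int_0^\cdot q\,dH,\qquad \bar\Lambda_n:=\int_0^\cdot q_0\,dH_n\to\Lambda_0$$

uniformly, and also $\int\ln(q_n/q_0)\,dH_n\to\int\ln(q/q_0)\,dH$. Note that $\theta^*=(\alpha^*,\beta^*,\Lambda^*)\in\Theta$, with $\lambda^*=(q/q_0)\lambda_0$.

Comparing (3.2) at $\hat\theta_n$ and at $(\alpha_0,\beta_0,\bar\Lambda_n)$ gives

$$0\le\int\ln\frac{q_n}{q_0}\,dH_n+\mathbb P_nm_{(\hat\alpha_n,\hat\beta_n,\Lambda^*)}-\mathbb P_nm_{\theta_0}+o(1).$$

By (4.1), the ratio $\varrho=L(\theta^*)/L(\theta_0)$ satisfies $P\ln\varrho\ge0$. But $P\varrho\le1$, and $\ln\varrho\le\varrho-1$ with equality only at $1$. Hence $\varrho=1$ a.s., so $P_{\theta^*}=P$. By A1, $\theta^*=\theta_0$. □

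4.2. *Asymptotic normality.* The complete-data score in direction $h$ is

$$S_\theta h=h_1^T\dot\ell+\delta\{h_2z+h_3(x)\}-\int\{h_2z(u)+h_3(u)\}R(u)\,d\Lambda(u),$$

and $s_\theta h=E_\theta[S_\theta h\mid\mathbf y]$. The last formula defines $s_\theta h$ for discrete $\Lambda$ as well. Define three elements of $\mathcal H$:

$$\xi_\theta=\Big(\dot\ell,\ \ \delta z-\int z(u)R(u)\,d\Lambda(u),\ \ -R\Big),$$

$$j_\theta h=\Big(-\ddot\ell h_1,\ \ \int z(u)\{h_2z(u)+h_3(u)\}R(u)\,d\Lambda(u),\ \ \{h_2z(\cdot)+h_3\}R\Big),$$

$$J_\theta h=E_\theta[j_\theta h\mid\mathbf y]-\operatorname{Cov}_\theta(\xi_\theta,S_\theta h\mid\mathbf y).$$

Expectations are taken coordinatewise, the coordinates of $g\in\mathcal H$ being the entries of $g_1$, the number $g_2$ and the values $g_3(u)$. We drop the subscript when $\theta=\theta_0$.

The operator $\sigma_{\theta_0}$ of [5] is the complete-data information $\sigma h=E[jh]$. The observed-data information is

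$$Ih=PJh=\sigma h-E\operatorname{Cov}(\xi,Sh\mid\mathbf Y).\tag{4.2}$$

THEOREM 2. *Assume* C1–C7 *and* A1–A3. *Then $I$ is continuously invertible on $\mathcal H$. For every $0<p<\infty$, the sequence $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly in $l^\infty(\mathcal H_p)$ to a tight centered Gaussian process $G$ with*

$$\operatorname{cov}[G(g),G(g^*)]=\langle g,I^{-1}g^*\rangle.\tag{4.3}$$

Formula (4.3) is that of [5] with $I$ in place of $\sigma$.

The proof uses three lemmas. Let $N$ be a small $\|\cdot\|$-ball around $\theta_0$, in which $\Lambda$ may be any finite measure.

LEMMA 1. *Let $\theta\in N$ and $h,h'\in\mathcal H$.*

(a) *Along a segment $\theta_r=\theta+r\eta$ in $N$, we have $\frac d{dr}s_{\theta_r}h=-\eta(J_{\theta_r}h)$. Moreover $\|J_\theta h\|_{\mathcal H}\le KF\|h\|_{\mathcal H}$.*

(b) $\|W_n(\cdot\,;\theta)-W_n(\cdot\,;\theta_0)\|_\infty\le K(\mathbb P_nF)\|\theta-\theta_0\|$.

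(c) *For each coordinate of $J_\theta h-Jh$, there are functions $\rho_\varepsilon(\mathbf y)$ that bound its absolute value when $\|\theta-\theta_0\|\le\varepsilon$ and satisfy $P\rho_\varepsilon\to0$ as $\varepsilon\to0$.*

(d) $P[sh]=0$ *and* $P[(sh)(sh')]=\langle Ih,h'\rangle$.

PROOF. By C3 and (2.2), the exponent in (3.1) is bounded on $N$ and Lipschitz in $(\beta,\Lambda)$, uniformly in $(\mathbf y,z)$. So A2 permits differentiation under $\int dz$ and gives $E_\theta[1+|\dot\ell|^2+|\ddot\ell|\mid\mathbf y]\le KF$. For $\|h\|_{\mathcal H}\le1$ we have

$$\|\xi_\theta\|_{\mathcal H}+|S_\theta h|\le K(1+|\dot\ell|),\qquad\|j_\theta h\|_{\mathcal H}\le K(1+|\ddot\ell|).$$

In direction $\eta$, the logarithm of the integrand in (3.1) has derivative $\eta(\xi_\theta)$, and $S_\theta h$ has derivative $-\eta(j_\theta h)$. The quotient rule reads

$$\partial_\eta E_\theta[\psi_\theta\mid\mathbf y]=E_\theta[\partial_\eta\psi_\theta\mid\mathbf y]+\operatorname{Cov}_\theta(\eta(\xi_\theta),\psi_\theta\mid\mathbf y).$$

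Taking $\psi_\theta=S_\theta h$ gives (a). Taking $\psi_\theta=R(u)$ gives (b), since $|\eta(\xi_\theta)|\le2\|\eta\|\|\xi_\theta\|_{\mathcal H}$.

For (c), fix $h$. The coordinates of $\xi_\theta$ and $j_\theta h$, the score $S_\theta h$ and the conditional log-density of $z$ are all uniformly Lipschitz in $(\beta,\Lambda)$. Hence a coordinate of $J_\theta h$ is $KF$-Lipschitz in $(\beta,\Lambda)$. By A2 it is continuous in $\alpha$. Take for $\rho_\varepsilon$ the sum of $KF\varepsilon$ and the largest change in that coordinate over $|\alpha-\alpha_0|\le\varepsilon$, with $(\beta,\Lambda)=(\beta_0,\Lambda_0)$. Then $P\rho_\varepsilon\to0$ by dominated convergence.

For (d), let $\theta$ lie on the submodel through $\theta_0$ in direction $h'$. Differentiating $\iint l\,dz\,d\nu=1$ at $\theta$ in direction $h$ gives $\iint(S_\theta h)\,l\,dz\,d\nu=0$. In particular $P[sh]=0$. Differentiating again, along the submodel, gives $E[(Sh)(Sh')]=\langle\sigma h,h'\rangle$. Both derivatives are dominated by $K\lambda_0(x)^\delta$ times the supremum in A2, whose integral is at most $K\,PF$. Finally,

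$$Sh'=\langle\xi,h'\rangle+\delta h_3'(x),\tag{4.4}$$

and the last term is observed. Therefore

$$\langle Ih,h'\rangle=E[(Sh)(Sh')]-E\operatorname{Cov}(Sh,Sh'\mid\mathbf Y)=P[(sh)(sh')].\qquad□$$

LEMMA 2. *The operator $I$ is continuously invertible on $\mathcal H$.*

PROOF. Write $Ih=(h_1,h_2,Wh_3)+Qh$. The first term is an isomorphism of $\mathcal H$, because $W$ and $1/W$ have bounded variation. By (4.2) and (4.4),

$$\|Qh\|_{\mathcal H}\le K\Big(|h_1|+|h_2|+\int|h_3|\,d\Lambda_0\Big).\tag{4.5}$$

By Helly's theorem and dominated convergence, every bounded sequence in $\mathcal H$ has a subsequence that converges in the seminorm on the right. So $Q$ is compact. By the Fredholm alternative ([2], Theorem 6.6), an isomorphism plus a compact operator is an isomorphism as soon as it is injective.

Let $Ih=0$. Lemma 1(d) gives $sh=0$ a.s., so $h_1=0$ and $h_2=0$ by A3. On $\{\Delta=1\}$, the equation $sh=0$ now gives

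$$|h_3(x)|\le K\int_0^x|h_3|\,d\Lambda_0.$$

This holds for $H$-almost every $x$, and so for $\Lambda_0$-almost every $x$ by (3.3). Gronwall's inequality yields $\int|h_3|\,d\Lambda_0=0$. Then $Qh=0$ by (4.5), so $Wh_3=0$ everywhere and $h=0$. □

Put $\eta_n=\sqrt n(\hat\theta_n-\theta_0)$ and $D_n=\sqrt n(\hat\Lambda_n-\Lambda_0)$. For a partition $\pi$ given by $0=u_0<\dots<u_k=\tau$, let

$$\omega_\pi(D)=\max_{1\le i\le k}\ \sup_{u_{i-1}\le u\le u_i}|D(u)-D(u_{i-1})|.$$

The next lemma is the key step. It assumes no rate of convergence.

LEMMA 3. *For each $\varepsilon>0$ there is a partition $\pi$ such that*

$$\limsup_nP\{\omega_\pi(D_n)>\varepsilon(1+\|\eta_n\|)\}\le\varepsilon.$$

PROOF. Let $B_n=\sqrt n(H_n-H)$. Equation (3.3) gives the identity

$$dD_n=q_n\,dB_n+\sqrt n\,q_n\{W-W_n(\cdot\,;\hat\theta_n)\}\,d\Lambda_0 .$$

Let $V_n^2=n\int\{W_n(\cdot\,;\theta_0)-W\}^2d\Lambda_0$. Since $W_n(u;\theta_0)$ is an average of bounded i.i.d. variables with mean $W(u)$, we have $EV_n^2\le K$.

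Let $\kappa$ be the largest $\Lambda_0$-mass of a cell of $\pi$. Apply (2.2) to the first term of the identity. Apply the Cauchy–Schwarz inequality and Lemma 1(b) to the second, which is allowed by Theorem 1. Almost surely, for large $n$,

$$\omega_\pi(D_n)\le K\big\{\omega_\pi(B_n)+\sqrt\kappa\,V_n+\kappa(\mathbb P_nF)\|\eta_n\|\big\}.$$

By Donsker's theorem for the empirical distribution function ([14], Theorem 19.3), $B_n$ converges weakly in the supremum norm to a Brownian bridge composed with $H$. This limit is continuous, so $\limsup_nP\{\omega_\pi(B_n)>\varepsilon'\}\to0$ for every $\varepsilon'>0$ as the mesh tends to zero. Also $\kappa\to0$ with the mesh, and $\mathbb P_nF\to PF$. Any fine enough partition therefore works. □

PROOF OF THEOREM 2. Put $|g|_\pi=|g_1|+|g_2|+\max_i|g_3(u_i)|$. Moving the $D_n$-mass of each cell $(u_{i-1},u_i]$ to $u_i$ changes the function $D_n$ by at most $\omega_\pi(D_n)$. So (2.2) gives, for all $g\in\mathcal H$,

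$$|\eta_n(g)|\le2\|g\|_{\mathcal H}\,\omega_\pi(D_n)+2k\,|g|_\pi\|\eta_n\|.\tag{4.6}$$

*Step 1: expansion in one direction.* Fix $g\in\mathcal H$ and let $h=I^{-1}g$. By Theorem 1, $\hat\theta_n$ eventually lies in $N$ and has $(\hat\alpha_n,\hat\beta_n)$ interior. Differentiating (3.2) along the submodel through $\hat\theta_n$ then gives $\mathbb P_ns_{\hat\theta_n}h=0$. Integrating Lemma 1(a) from $\theta_0$ to $\hat\theta_n$, we obtain

$$\eta_n(g_n)=\sqrt n\,\mathbb P_nsh,\qquad g_n=\int_0^1\mathbb P_nJ_{\theta_0+r(\hat\theta_n-\theta_0)}h\,dr.$$

By Lemma 1(a), $\limsup\|g_n\|_{\mathcal H}\le K\|h\|_{\mathcal H}$ a.s. By Lemma 1(c) and the strong law, each coordinate of $g_n$ converges a.s. to that of $Ih=g$. Thus $|g_n-g|_\pi\to0$ for each $\pi$. Applying (4.6) to $g_n-g$ and using Lemma 3, we find

$$\eta_n(g)=\sqrt n\,\mathbb P_n\,sI^{-1}g+o_P(1+\|\eta_n\|).\tag{4.7}$$

*Step 2: the rate.* Take $\pi$ from Lemma 3, with $\varepsilon\le1/2$. Then

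$$\|\eta_n\|\le\omega_\pi(D_n)+\sum_g|\eta_n(g)|,$$

where $g$ runs over the $d+1$ Euclidean basis vectors and the $k$ elements $(0,0,\mathbb 1_{[0,u_i]})$. By (4.7) and Lemma 1(d), with probability at least $1-\varepsilon-o(1)$,

$$\|\eta_n\|\le\{\tfrac12+o_P(1)\}(1+\|\eta_n\|)+O_P(1).$$

Since $\varepsilon$ is arbitrary, $\|\eta_n\|=O_P(1)$.

*Step 3: the limit.* The remainder in (4.7) is now $o_P(1)$. By the central limit theorem and Lemma 1(d), the finite-dimensional distributions of $\eta_n$ converge to centered normal laws with covariance (4.3).

By Theorem 18.14 of [14], weak convergence to a tight limit follows if, for every $\varepsilon'>0$, the set $\mathcal H_p$ splits into finitely many pieces such that

$$\limsup_nP\{\eta_n\text{ varies by more than }\varepsilon'\text{ on some piece}\}\le\varepsilon'.$$

Take $\varepsilon$ and $\pi$ as in Lemma 3, and split $\mathcal H_p$ into finitely many pieces of $|\cdot|_\pi$-diameter at most $\varepsilon/(2k)$. By (4.6), with probability at least $1-\varepsilon-o(1)$, the process $\eta_n$ varies by at most $(4p+1)\varepsilon(1+\|\eta_n\|)$ on every piece. Since $\|\eta_n\|=O_P(1)$, a small enough $\varepsilon$ completes the proof. □

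4.3. *Why the corrections are needed.* Consider step paths with $t_j=j$. Let $Z_0,Z_1,Z_2$ be independent with density $(1+\alpha z)/2$ on $[-1,1]$. Take $A=B=[-\frac12,\frac12]$ and no censoring before $\tau$. Let $\alpha_0=\beta_0=0$ and $\Lambda_0(t)=t$.

PROPOSITION 2. *Conditions* C1–C7 *and* A2 *hold in each of the following cases.*

(i) *If $\tau=1$, then* A1 *fails, and no estimator of $\beta$ is consistent at all parameters satisfying* C1–C7.

(ii) *If $\tau=2$, then* A1 *and* A3 *hold, and $\sqrt n\,\hat\beta_n$ has limiting variance $3(1+e)\approx11.15$. The formula of* [5] *gives $3/(1-e^{-2})\approx3.47$.*

(iii) *If $\tau=2$ and $Z_0$ is instead uniform for every $\alpha$, then* A1 *holds but* A3 *fails.*

Condition A3 is in fact equivalent to the invertibility of $I$. If $sh=0$ a.s., Lemma 1(d) gives $Ih=(0,0,g_3)$ with $g_3=0$ $\Lambda_0$-a.e. By (4.5), this equals $I(0,0,g_3/W)$. So injectivity of $I$ forces $h_1=0$ and $h_2=0$.

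**5. Discussion.** Two steps in [5] account for the discrepancies. The identifiability argument varies the path between visits while holding the recorded values fixed, although only the recorded values are data. The score is then differentiated with the conditional law of the missing value held fixed, which drops the covariance term in (4.2).

The second error always goes in the same direction. If $g=\sigma h$, the variance given in [5] is $\langle g,h\rangle$. Expanding $\langle I(h-I^{-1}g),h-I^{-1}g\rangle\ge0$ gives

$$\operatorname{var}G(g)\ge\langle g,h\rangle+E\operatorname{Var}(Sh\mid\mathbf Y).$$

The published formula is thus too small whenever the score $Sh$ is not a function of the observed data. The variance estimator in [5] is built on that formula. We have not treated variance estimation here.

Our proof does not use C6 or the last clause of C4. It does rely on the bounded covariates of C3, so it does not replace the more general theories in [17, 18], which allow unbounded random effects.

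## APPENDIX

PROOF OF PROPOSITION 1. By C3 and C5,

$$K^{-1}\mathbb 1_{\{u\le x\}}\le R(u)\le K,\qquad\|R\|_v\le K.\tag{A.1}$$

Let $w_i$ be the jumps of $\Lambda$ at the failure times. The exponential of $n$ times (3.2) is continuous in $(\alpha,\beta,(w_i))$ and is at most $K^n\prod_iw_ie^{-w_i/K}$. It is a.s. positive when $\alpha=\alpha_0$ and all $w_i>0$. Hence it attains its maximum, with all $w_i\in(0,\infty)$. Setting the derivative in $w_i$ to zero gives $1/\hat w_i=nW_n(X_i;\hat\theta_n)$. This is the first equation in (3.3).

For bounded measurable $\phi$, differentiate $\int L\,d\nu=1$ along $d\Lambda=(1+r\phi)\,d\Lambda_0$. The derivative of the integrand is dominated by $KL(\theta_0)$, and we obtain $\int\phi\,dH=\int\phi W\,d\Lambda_0$. This is the second equation.

Finally, averaging (A.1) gives $\|W_n(\cdot\,;\hat\theta_n)\|_v\le K$ and $W_n(\cdot\,;\hat\theta_n)\ge K^{-1}\mathbb P_n(X\ge\tau)$, and likewise for $W$. The stated bounds follow from C1 and the strong law. □

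PROOF OF PROPOSITION 2. The density $f$ is a product of factors lying in $[\frac14,\frac34]$ on a fixed compact support. Its logarithmic derivatives are bounded, and $-\ddot\ell>0$ a.s. Conditions C1–C7 and A2 follow at once, at every parameter with $(\alpha,\beta)$ interior and $\Lambda(\tau)>0$.

(i) Here $\mathbf Y=(X,\Delta,Z_0)$, and $Z_0$ is independent of $(X,\Delta)$. For $|\beta|<\frac12$, define $\Lambda_\beta$ by

$$\frac12\int_{-1}^1\exp\{-e^{\beta z}\Lambda_\beta(t)\}\,dz=e^{-t}.$$

By the inverse function theorem, $\Lambda_\beta$ is smooth and increasing, with $\Lambda_\beta(0)=0$. All the parameters $(0,\beta,\Lambda_\beta)$ satisfy C1–C7 and give the same law of $\mathbf Y$.

(ii) and (iii). Suppose $P_\theta=P$. The subdensity of $Z_1$ on $\{X>1\}$ gives

$$(1+\alpha z)\exp\{-e^{\beta z}\Lambda(1)\}=e^{-1},\qquad|z|\le1.$$

Both sides are entire functions of $z$, so $1+\alpha z$ has no complex zero, and $\alpha=0$. Then $\Lambda(1)=1$ and $\beta=0$, and the law of $X$ gives $\Lambda=\Lambda_0$. So A1 holds in both cases.

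Under $\theta_0$, the time $T$ is standard exponential and independent of the covariates, which have mean $0$ and variance $\frac13$. Let $M(h_3)=\Delta h_3(X)-\int_0^Xh_3\,du$. In case (ii), averaging $Sh$ over the missing value gives

$$sh=h_1Z_0+(h_1-h_2)Z_1\mathbb 1_{\{X>1\}}+M(h_3).$$

The three terms are orthogonal, so A3 holds. Since $R$ is observed when $\beta=0$, formula (4.2) and Lemma 1(d) give

$$Ih=\Big(\frac{h_1}3+\frac{h_1-h_2}{3e},\ \ \frac{h_2-h_1}{3e},\ \ e^{-u}h_3(u)\Big).$$

The solution of $Ih=(0,1,0)$ is $(3,3+3e,0)$. By Theorem 2, the limiting variance of $\sqrt n\,\hat\beta_n$ is $3(1+e)$. On the other hand, $\sigma(0,1,0)=(0,EX/3,0)$ and $EX=1-e^{-2}$, so the formula of [5] gives $3/(1-e^{-2})$.

In case (iii) the term $h_1Z_0$ is absent, so $sh=0$ for $h=(1,1,0)$. □
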